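# Limits of Directional Query Selection: Correlated Priors and Inexact Directions in the MIRT Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The DURM algorithm of Heo et al. (2026) asks the query whose likelihood changes fastest along the most uncertain direction of the posterior. In the multidimensional item response (MIRT) model with $d$ skills, it attains the optimal posterior concentration rate $1/(4d)$, provided that the Gaussian prior is diagonal and the direction is exact. We show that relaxing either condition can cost a factor of order $d$.

First, for each $d\ge8$ and horizon $T$, we construct a nonsingular Gaussian prior, depending on $T$, under which exact DURM ignores half of the skills and has Bayes risk $\Omega(d^3/T)$. As $T\to\infty$, this order is tight over Gaussian priors with covariance at most $(\log T)^{-2}I$, for which testing a random skill has risk $O(d^2/T)$. A singular prior makes the loss permanent.

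Second, we fix a nonsingular Gaussian prior and allow a vanishing relative error in the direction's Rayleigh quotient. Among strongly consistent implementations, the worst asymptotic rate equals $1/(4d)$ if and only if $d\le3$. As $d\to\infty$, it equals $(1+o(1))/((e-1)d^2)$.

## 1. Introduction

An education platform that meets a new student must assess several skills with few questions. Heo et al. (2026) proposed an inexpensive rule for this task, called Directional Uncertainty Reduction Maximization (DURM). It finds the least certain direction of the Laplace posterior and asks the question most sensitive to that direction. For the MIRT model they proved that DURM has concentration rate $1/(4d)$, and that no strongly consistent algorithm does better.

Their proof keeps the posterior Hessian diagonal, so that every selected direction is a coordinate axis. This requires independent skills under the prior and an exact eigenvector. In practice, skills are correlated and posterior summaries are approximate. Heo et al. name other priors and other posterior approximations as directions for extension. We ask how much of their guarantee can survive.

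Our first result concerns the unmodified algorithm. A correlated prior can confine DURM to half of the skills for any prescribed number of steps, whatever the student answers. For even $d$, all pairwise prior correlations can be kept below $3/\sqrt d$. The Bayes risk is then of order $d^3/T$, so changing the estimator cannot repair the loss. We prove a matching guarantee for all Gaussian priors with covariance at most $(\log T)^{-2}I$.

Our second result concerns a fixed prior, which may be the standard Gaussian. We allow the direction to minimize the Rayleigh quotient up to $o(t)$ at time $t$, and study the worst rate among strongly consistent implementations. Optimality survives in dimensions two and three and fails from dimension four onward. For large $d$ we identify the leading constant, $1/(e-1)$.

**Related work.** Greedy selection is known to be asymptotically optimal for smooth design criteria under regularity conditions (Kujala, 2015; Li & Zhao, 2024; Lee & Li, 2026). These results do not cover DURM, which follows the nonsmooth smallest eigenvalue. Similar eigenvector rules appear in graph design (Ghosh & Boyd, 2006) and sensor placement (Jiang et al., 2015). Harman & Rosa (2019) bound the efficiency of a related directional rule when the budget equals the dimension. To our knowledge, Heo et al. (2026) give the only earlier guarantee for DURM in the MIRT model.

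Lau & Zhou (2020) construct bad instances for exchange algorithms in E-optimal design. The closest lower bound is that of Mussmann (2026) for greedy Bayesian linear regression. It sets coordinate vectors against Hadamard vectors, and our prior uses the same contrast between two bases. His instance has a purpose-built candidate set and budget $d$, and its loss comes from large initial leverage scores. Here the query set is the full set of Heo et al., and the loss persists for arbitrarily long tests as the leverage scores tend to zero.

Our guarantees use two standard tools: limits described by differential inclusions (see Benaïm et al., 2005), and Hellinger bounds from square roots of likelihood ratios (see van de Geer, 2000).

## 2. Problem and Preliminaries

### 2.1. Problem Setup

**Response model.** A student has ability $\theta^*\in\mathbb R^d$, where $d\ge2$. At time $t$ the learner selects $x_t\in[-\infty,\infty]^d$ and observes $y_t\sim\mathrm{Bern}(f(x_t,\theta^*))$, where
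$$f(x,\theta)=\prod_{j=1}^d\phi(x_j+\theta_j),\qquad \phi(z)=\frac1{1+e^{-z}}.$$
The data available before step $t$ are denoted by $\mathcal D_{t-1}$.

**Bayesian framework.** The prior is $\mathcal N(\theta_0,\Sigma_0)$ with $\Sigma_0\ne0$. Its support is $\Theta=\theta_0+\operatorname{range}\Sigma_0$, of dimension $d_\theta$. If $\Sigma_0$ is singular, densities, Hessians and directions are taken within $\Theta$, with the Euclidean metric. Let $\hat\theta_t$ be a MAP estimate given $\mathcal D_{t-1}$, and let $\Lambda_t$ be the negative Hessian of the log-posterior at $\hat\theta_t$. An algorithm is *strongly consistent* if $\hat\theta_t\to\theta^*$ almost surely.

**Performance metrics.** We use the posterior concentration rate of Heo et al. and the Bayes risk:
$$H_t=\frac{(\det\Lambda_t)^{1/d_\theta}}t,\qquad R_t=\mathbb E\operatorname{tr}\operatorname{Cov}(\theta^*\mid\mathcal D_{t-1}).$$
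In $R_t$, the ability is drawn from the prior. It is the smallest mean squared error attainable from the collected data, and involves no Laplace approximation.

### 2.2. An example of a correlated prior

**Example 1 (Factor prior).** Let $d=n+m$ with $1\le n\le m$. Choose orthonormal $w_1,\dots,w_n\in\mathbb R^m$ with $\|w_i\|_\infty\le\sqrt{2/m}$. For instance, take
$$(w_i)_j=m^{-1/2}\big(\cos(2\pi ij/m)+\sin(2\pi ij/m)\big).$$
Given $\tau>0$, $\mu\in(0,\infty]$ and loadings $\ell_i>0$, set $\theta^*=(\alpha,\beta)$ with
$$\alpha\sim\mathcal N(0,\tau^{-1}I_n),\qquad \beta=\sum_{i=1}^n\ell_i\alpha_iw_i+\mu^{-1/2}\xi,$$
where $\xi\sim\mathcal N(0,I_m)$ is independent of $\alpha$. Each of the first $n$ skills is a single factor, while each remaining skill mixes the factors. The prior is singular exactly when $\mu=\infty$.

## 3. Algorithm

**DURM.** At time $t$, DURM takes a unit eigenvector $u_t$ for the smallest eigenvalue of $\Lambda_t$ and selects
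$$x_t\in\arg\max_x\big|\nabla_\theta f(x,\hat\theta_t)^\top u_t\big|.\tag{1}$$

**Calibrated queries.** For a probability vector $p\in\mathbb R^d$, the *calibrated query with profile $p$* is given by $x_j=-\hat\theta_{t,j}-\log p_j$. Define
$$f_p=\prod_j\frac1{1+p_j}\in\Big[\frac1e,\frac12\Big],\qquad q_j=\frac{p_j}{1+p_j},\qquad a(p)=\sqrt{\frac{f_p}{1-f_p}}\;q.$$
At $\hat\theta_t$, this query has success probability $f_p$, gradient $f_pq$ and Fisher information $a(p)a(p)^\top$. The profile $p=\mathbf e_j$ gives a *single-skill query*, with $a(p)=\mathbf e_j/2$.

For $u\in\mathbb R^d$, let $c(u)\ge0$ be the unique solution of $\sum_j(u_j-c)_+=c$. The following is a convenient form of the computation behind Proposition 4.7 of Heo et al.

**Proposition 3.1.** *Let $u\ne0$. If $c=c(u)>0$, the unique maximizer of $\nabla_\theta f(x,\hat\theta_t)^\top u$ is the calibrated query with $p_j=(u_j-c)_+/c$. It satisfies $q^\top u=c$ and has value $cf_p$. Every maximizer in (1) has this form for $u=u_t$ or $u=-u_t$, and for that choice of sign,*
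$$c(-u)\le ef_p\,c(u).\tag{2}$$

**Approximate directions.** An *approximate DURM* chooses unit directions $u_t$, possibly at random, such that
$$u_t^\top\Lambda_tu_t-\lambda_{\min}(\Lambda_t)=o(t)\quad\text{almost surely},\tag{3}$$
and then applies (1). This includes DURM itself. When $\lambda_{\min}(\Lambda_t)$ is of order $t$, as it is on consistent runs, (3) says that the relative error vanishes.

**Subset rules.** For $1\le k\le d/2$, the rule $U_k$ draws a fresh uniform $k$-subset $S_t$ of the skills and asks the calibrated query with profile $\mathbf 1_{S_t}/k$. The rule $U_1$, which tests a random skill, is our benchmark.

## 4. Analysis

We first vary the prior and then the accuracy of the direction. Proofs appear in Appendix A. Both guarantees involve the constant
$$\kappa_d:=\frac1{(e-1)\,d\,(\sqrt d+3)^2}.$$

### 4.1. Correlated priors

We begin with a structure that DURM preserves under the factor prior.

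**Proposition 4.1.** *In Example 1, let $T\in\mathbb N\cup\{\infty\}$ and suppose that*
$$\mu\ge\frac{68}m\Big(\tau+\frac T{4n}\Big).$$
*In any open subinterval of $[\sqrt{m/17},\sqrt{m/16}]$ there are loadings with the following property. For every response sequence and every $t\le T$, the smallest eigenvalue of $\Lambda_t$ is simple, and the unique DURM query is a single-skill query on one of the first $n$ skills. If $\mu<\infty$, all sufficiently close Gaussian priors have the same property.*

The mechanism is as follows. Up to scale, the most uncertain direction has one entry equal to $1$ among the first $n$ coordinates, and entries smaller than $1/2$ in absolute value among the last $m$. DURM tests the largest entry and learns about one factor. A query on one of the last $m$ skills would be somewhat less sensitive to that factor, but would inform many factors at once.

**Theorem 4.2.** *Let $d\ge8$ and $\tau>0$. There are Gaussian priors with $\Sigma_0\preceq(d/\tau)I$ under which DURM behaves as follows.*

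*(a) For each $T\in\mathbb N$, some nonsingular prior gives*
$$R_t\ge\frac{d^3}{44\,(t+2d\tau)}\qquad\text{for all }t\le T.$$
*For even $d$, all its pairwise correlations are below $3/\sqrt d$ in absolute value.*

*(b) For each $T\ge2d\tau$, some nonsingular prior gives $H_T\le250(\log d)/d^2$ on every response sequence.*

*(c) One singular prior, of rank $\lfloor d/2\rfloor$, gives the bound in (a) for all $t$, and $\limsup_tH_t\le18/d^2$ on every response sequence.*

The next theorem shows that the order in (a) is the worst possible over a broad class of priors, and that the benchmark avoids the loss. Let $\mathcal P_T$ be the class of Gaussian priors with $\Sigma_0\preceq(\log T)^{-2}I$. It places no restriction on correlations.

**Theorem 4.3.** *Fix $d$ and draw $\theta^*$ from the prior. Set $\kappa=\kappa_d$ for DURM and $\kappa=1/(4d)$ for $U_1$. As $T\to\infty$, uniformly over $\mathcal P_T$,*
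$$R_T\le\frac{d/\kappa+o(1)}T,$$
*and $H_T\ge\lambda_{\min}(\Lambda_T)/T\ge\kappa-o(1)$ with probability $1-O(T^{-2})$.*

Taking $\tau=d(\log T)^2$ in Theorem 4.2(a), we obtain, for $d\ge8$,
$$\frac{d^3}{44}-o(1)\ \le\ \sup_{\mathcal P_T}\,T R_T^{\mathrm{DURM}}\ \le\ (e-1)d^2(\sqrt d+3)^2+o(1).$$
The same supremum for $U_1$ is at most $4d^2+o(1)$.

### 4.2. Approximate directions

We now fix the prior and $\theta^*\in\Theta$, and let $t\to\infty$.

**Proposition 4.4.** *Under every Gaussian prior, each $U_k$ is strongly consistent, and $U_1$ has $H_t\to1/(4d)$ almost surely. If the prior is nonsingular, then $U_k$ is an approximate DURM with directions $u_t\propto\mathbf 1_{S_t}-(k/d)\mathbf 1$, and almost surely*
$$H_t\to\frac{g_k}{(1-g_k)(k+1)^2}\cdot\frac{k(d-k)}{d(d-1)}\cdot\Big(\frac{k(d-1)}{d-k}\Big)^{1/d},\tag{4}$$
*where $g_k=(1+1/k)^{-k}$.*

By symmetry, all directions orthogonal to $\mathbf 1$ become equally uncertain under $U_k$. Each $u_t$ therefore passes the test (3), although it leads to a weak query involving many skills. For $k=d/2$, formula (4) gives about 62% of the optimal rate at $d=4$, 26% at $d=10$, and 2.4% at $d=100$.

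We next show that, for large $d$, this is asymptotically the worst that can happen.

**Theorem 4.5.** *Consider any approximate DURM and any Gaussian prior. Almost surely on the event $\{\hat\theta_t\to\theta^*\}$,*
$$\liminf_{t\to\infty}H_t\ge\liminf_{t\to\infty}\frac{\lambda_{\min}(\Lambda_t)}t\ge\kappa_d.$$
*If $d\le3$ and the prior is nonsingular, then $H_t\to1/(4d)$ almost surely on that event.*

Let $h_d$ be the largest number such that $\liminf_tH_t\ge h_d$ almost surely for every nonsingular Gaussian prior, every $\theta^*$, and every strongly consistent approximate DURM.

**Corollary 4.6.** *We have $h_d=1/(4d)$ for $d\le3$, and $h_d\le8/(45d)<1/(4d)$ for $d\ge4$. Moreover,*
$$\lim_{d\to\infty}d^2h_d=\frac1{e-1}.$$
*These statements remain true if the prior is fixed to be any one nonsingular Gaussian.*

Thus, for $d\ge4$, vanishing relative error in the eigenvalue problem does not suffice for optimality, even when the skills are independent.

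## 5. Conclusion

The optimality of DURM in the MIRT model extends neither uniformly over correlated priors nor to all approximate directions. Both extensions can lose a factor of order $d$ against testing a random skill. Our results have three limitations.

First, the nonsingular priors in Theorem 4.2 depend on the horizon. We do not decide whether exact DURM eventually reaches $1/(4d)$ under every fixed nonsingular prior when $d\ge4$. The constants in that theorem give a separation only for large $d$, and part (b) is tight only up to a factor of order $\log d$.

Second, the lower bounds need no consistency assumption, but the matching guarantees require either consistency or a prior in $\mathcal P_T$. The MIRT likelihood is not log-concave, and we have not excluded distant posterior modes in general.

Third, Corollary 4.6 concerns the worst errors allowed by (3). It does not determine the rate of a particular numerical eigensolver.

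## Impact Statement

This work is theoretical. It identifies conditions under which an adaptive test leaves some skills untested, which may be useful when auditing such tests.

## A. Omitted Proofs

### A.1. Proof for Section 3

**Proof of Proposition 3.1.** Parametrize queries by $q_j=1-\phi(x_j+\hat\theta_{t,j})\in[0,1]$. The signed objective is $(q^\top u)\prod_j(1-q_j)$. Its maximum is positive exactly when $u$ has a positive entry, that is, when $c(u)>0$.

On the convex set where the objective is positive, its logarithm is strictly concave. With $c=q^\top u$, the optimality conditions are
$$\frac{u_j}c\le\frac1{1-q_j},\quad\text{with equality if }q_j>0.$$
They give $q_ju_j=(u_j-c)_+$. Summing over $j$ shows that $c=c(u)$. They also give $p_j=q_j/(1-q_j)=(u_j-c)_+/c$.

For (2), the opposite sign attains a value of at least $c(-u)/e$. This cannot exceed the optimal value $c(u)f_p$. ∎

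### A.2. Proofs of the lower bounds in Section 4.1

**Proof of Proposition 4.1.** Suppose that all queries before time $t$ were single-skill queries on $\alpha$, with $N_i$ of them on skill $i$. Up to a constant, the negative log-posterior is
$$\sum_{i=1}^nV_i(\alpha_i)+\frac\mu2\Big\|\beta-\sum_i\ell_i\alpha_iw_i\Big\|^2,\qquad \tau\le V_i''\le\tau+\frac{N_i}4.\tag{5}$$
Here $V_i(z)$ is $\tau z^2/2$ plus $N_i$ logistic losses. When $\mu=\infty$, the second term is a constraint.

The estimate $\hat\alpha_i$ minimizes $V_i$, and the next query on skill $i$ has $x_i=-\hat\alpha_i$. Hence $V_i$ depends only on $\tau$ and on the string of responses to skill $i$. In particular, $\sigma_i:=V_i''(\hat\alpha_i)$ belongs to a countable set $\mathcal S$ that does not depend on the loadings.

*Spectrum.* Let $\mu<\infty$. On the plane spanned by $(\mathbf e_i,0)$ and $(0,w_i)$, the matrix $\Lambda_t$ acts as
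$$\begin{pmatrix}\sigma_i+\mu\ell_i^2&-\mu\ell_i\\-\mu\ell_i&\mu\end{pmatrix}.\tag{6}$$
On the orthogonal complement of these $n$ planes, it acts as $\mu I$. Block (6) has one eigenvalue above $\mu$ and one eigenvalue $\lambda_i\in(0,\mu)$. The latter and its eigenvector $u^{(i)}$ satisfy
$$\sigma_i=\lambda_i\Big(1+\frac{\ell_i^2}{1-\lambda_i/\mu}\Big),\qquad u^{(i)}=\Big(\mathbf e_i,\ \frac{\ell_iw_i}{1-\lambda_i/\mu}\Big).\tag{7}$$
When $\mu=\infty$, formula (7) with $\lambda_i/\mu=0$ describes the whole spectrum on $\Theta$.

*Choice of loadings.* Write $\lambda(\sigma,\ell)$ for the eigenvalue in (7). Given $\sigma$ and a target eigenvalue, (7) has at most one solution $\ell>0$. We may therefore choose the loadings successively in the given interval, avoiding a countable set each time, so that
$$\lambda(\sigma,\ell_i)\ne\lambda(\sigma',\ell_j)\qquad\text{for all }i\ne j\text{ and }\sigma,\sigma'\in\mathcal S.$$
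The smallest eigenvalue of $\Lambda_t$ is then simple, with eigenvector $u^{(i)}$ for some $i$.

*Induction step.* By (5) and (7),
$$\lambda_{\min}(\Lambda_t)\le\frac{17}m\min_j\sigma_j\le\frac{17}m\Big(\tau+\frac t{4n}\Big)\le\frac\mu4.$$
Thus each of the last $m$ entries of $u^{(i)}$ has absolute value at most
$$\frac43\cdot\frac{\sqrt m}4\cdot\sqrt{\frac2m}=\frac{\sqrt2}3<\frac12.$$
It follows that $c(u^{(i)})=1/2$, with profile $\mathbf e_i$ and value $1/4$. The opposite sign has $c(-u^{(i)})<1/2$, and hence value below $1/4$. By Proposition 3.1, the unique DURM query is the single-skill query on $i$.

*Nearby priors.* If $\mu<\infty$, then $T$ is finite and there are finitely many response sequences. Along each one, the log-posterior is strongly concave as long as the queries are single-skill. By induction, the estimates, queries and Hessians depend continuously on the prior near the constructed one. Simplicity of the eigenvalue and the strict inequality above therefore persist. ∎

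**Proof of Theorem 4.2.** We use the priors of Proposition 4.1. Since $\mu\ge68\tau/m$, they satisfy
$$\|\Sigma_0\|\le\frac{1+m/16}\tau+\frac1\mu\le\frac d\tau.$$

(a) Take $n=\lfloor d/2\rfloor$ and any admissible finite $\mu$. Under the posterior density proportional to $e^{-V_i}$, integration by parts gives
$$\mathbb E[(\alpha_i-\mathbb E\alpha_i)V_i']=1,\qquad \mathbb E[(V_i')^2]=\mathbb E[V_i''].$$
By Cauchy–Schwarz and (5), $\operatorname{Var}(\alpha_i\mid\mathcal D_{t-1})\ge(\tau+N_i/4)^{-1}$. Under the posterior, $w_i^\top\beta$ is $\ell_i\alpha_i$ plus independent noise. Therefore, on every response sequence,
$$\operatorname{tr}\operatorname{Cov}(\theta^*\mid\mathcal D_{t-1})\ge\frac m{17}\sum_{i=1}^n\frac1{\tau+N_i/4}\ge\frac{4mn^2}{17(t+4n\tau)}.$$
The claimed bound follows from $m\ge d/2$ and $4d/9\le n\le d/2$.

For even $d$, the matrix with columns $w_i$ is orthogonal, so $\operatorname{Var}(\beta_j)\ge\ell_{\min}^2/\tau$ under the prior. The coordinates of $\alpha$ are independent, and for $j\ne j'$,
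$$|\operatorname{Corr}(\alpha_i,\beta_j)|\le\frac{\ell_{\max}}{\ell_{\min}}\cdot\frac2{\sqrt d},\qquad |\operatorname{Corr}(\beta_j,\beta_{j'})|\le\frac{\ell_{\max}^2}{\ell_{\min}^2}-1.$$
Choosing the loadings in a short interval makes both bounds smaller than $3/\sqrt d$.

(b) Take $n=\lfloor d/\log d\rfloor$, so that $3d/(4\log d)\le n\le d/2$. Since $\tau\le T/(4n)$, the choice $\mu=34T/(nm)$ is admissible. Block (6) has determinant $\mu\sigma_i$. By the AM–GM inequality,
$$\det\Lambda_T=\mu^m\prod_i\sigma_i\le\mu^m\Big(\frac T{2n}\Big)^n\le\mu^dd^n.$$
As $d^{n/d}\le e$, we get $H_T\le34e/(nm)\le250(\log d)/d^2$.

(c) Take $n=\lfloor d/2\rfloor$ and $T=\mu=\infty$. The proof of (a) applies at every time. By (7), the $n$ eigenvalues of $\Lambda_t$ are $\sigma_i/(1+\ell_i^2)$. Hence
$$H_t\le\frac{17}m\Big(\frac\tau t+\frac1{4n}\Big)\longrightarrow\frac{17}{4nm}\le\frac{17}{d^2-1}\le\frac{18}{d^2}.\qquad∎$$

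### A.3. From the Hessian to the Fisher information

This subsection applies to any rule that asks calibrated queries, with profiles $p_t$. Write $a_t=a(p_t)$ and $G_t=\sum_{s<t}a_sa_s^\top$. Let $L_t(\theta)$ be the log-likelihood of $\mathcal D_{t-1}$, and let $K_t(\theta)=-\nabla^2L_t(\theta)$, a $d\times d$ matrix.

Define $Q(v)=v^\top\Sigma_0^+v$ on $\operatorname{range}\Sigma_0$, and $Q(v)=\infty$ elsewhere. For a symmetric matrix $G$, put
$$\lambda(Q+G)=\min_{\|v\|=1}\{Q(v)+v^\top Gv\}.$$
Thus $\lambda_{\min}(\Lambda_t)=\lambda(Q+K_t(\hat\theta_t))$. Constants $C$ depend only on $d$.

For fixed $\theta^*$, define the expected squared Hellinger distance at step $s$ by
$$\Delta_s(\theta)=1-\mathbb E\left[\sqrt{\frac{\mathbb P(y_s\mid x_s,\theta)}{\mathbb P(y_s\mid x_s,\theta^*)}}\ \middle|\ \mathcal D_{s-1}\right]\ge0.$$

**Lemma A.1.** *Fix $\theta^*\in\Theta$ and $T\ge2$. With probability at least $1-T^{-2}$, for all $t\le T$,*
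$$Q(\hat\theta_t-\theta_0)+4\sum_{s<t}\Delta_s(\hat\theta_t)\le Q(\theta^*-\theta_0)+C\log\big(T(1+\|\hat\theta_t-\theta^*\|)\big).$$

*Proof.* Let
$$Y_t(\theta)=\tfrac12\big(L_t(\theta)-L_t(\theta^*)\big)+\sum_{s<t}\Delta_s(\theta).$$
Since $(1-\Delta)e^\Delta\le1$, the process $e^{Y_t(\theta)}$ is a nonnegative supermartingale starting at $1$. Apply the maximal inequality at each point $\theta^*+z/T$, $z\in\mathbb Z^d$, with failure probabilities proportional to $(1+\|z\|)^{-d-1}$ and summing to $T^{-2}$. Outside the failure event,
$$Y_t(\theta)\le C\log\big(T(1+\|\theta-\theta^*\|)\big)$$
at all grid points and all times.

With $q_j=1-\phi(x_j+\theta_j)$, we have $\partial_j\log f=q_j\le1$. Also $|\partial_j\log(1-f)|=fq_j/(1-f)\le1$, because $1-f\ge q_j$. Hence each log-likelihood term is $\sqrt d$-Lipschitz. So is each $\Delta_s$, since the square root in its definition has conditional mean at most $1$. For $t\le T$, rounding to the grid therefore changes $Y_t$ by at most $C$, and the bound extends to all $\theta$.

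Finally, the definition of the MAP estimate gives
$$Q(\hat\theta_t-\theta_0)-Q(\theta^*-\theta_0)\le2\big(L_t(\hat\theta_t)-L_t(\theta^*)\big).$$
Combining this with the bound on $Y_t(\hat\theta_t)$ proves the lemma. ∎

**Lemma A.2.** *(a) Almost surely on $\{\hat\theta_t\to\theta^*\}$, we have $\|K_t(\hat\theta_t)-G_t\|=o(t)$.*

*(b) Draw $\theta^*$ from a prior in $\mathcal P_T$. Let $B$ be the ball of radius $C/\sqrt{\log T}$ about $\theta_0$, for a suitable $C$. With probability $1-O(T^{-2})$, the points $\theta^*,\hat\theta_1,\dots,\hat\theta_T$ lie in $B$ and*
$$\max_{t\le T}\ \sup_{\theta\in B}\|K_t(\theta)-G_t\|=O\big(T/\sqrt{\log T}\big).$$
*The implied constants depend only on $d$.*

*Proof.* With $\delta=\theta-\hat\theta_s$, query $s$ has success probability $\prod_j(1+p_{s,j}e^{-\delta_j})^{-1}\in(0,1)$. Its contribution to $K_t(\theta)$ is thus a matrix $J(p_s,y_s,\delta)$ that is smooth in $(p_s,\delta)$. In particular, $J$ is Lipschitz in $\delta$ on bounded sets, uniformly over profiles.

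The Fisher identity gives
$$f_pJ(p,1,0)+(1-f_p)J(p,0,0)=a(p)a(p)^\top.$$
Define the bounded martingale differences
$$Z_s=\big(y_s-f(x_s,\theta^*)\big)\big(J(p_s,1,0)-J(p_s,0,0)\big).$$
Since $f_{p_s}=f(x_s,\hat\theta_s)$, we have $\|J(p_s,y_s,0)-a_sa_s^\top-Z_s\|\le C\|\theta^*-\hat\theta_s\|$. Consequently,
$$\|K_t(\theta)-G_t\|\le\Big\|\sum_{s<t}Z_s\Big\|+C'\sum_{s<t}\big(\|\theta-\hat\theta_s\|+\|\theta^*-\hat\theta_s\|\big),\tag{8}$$
where $C'$ depends only on $d$ and a bound for $\max_{s<t}\|\theta-\hat\theta_s\|$.

By Azuma's inequality, the first term is at most $T^{2/3}$ for all $t\le T$, with probability $1-O(T^{-2})$. The Borel–Cantelli lemma and Cesàro averaging now give (a).

For (b), $Q(\theta^*-\theta_0)$ is chi-squared with at most $d$ degrees of freedom. It is therefore at most $C\log T$ with probability at least $1-T^{-2}$. Since $Q(v)\ge(\log T)^2\|v\|^2$, this places $\theta^*$ in $B$. On the event of Lemma A.1, the distance $r=\|\hat\theta_t-\theta_0\|$ then satisfies $(\log T)^2r^2\le C\log T+Cr$. Thus $r=O(1/\sqrt{\log T})$, and (8) completes the proof. ∎

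### A.4. A deterministic growth bound

The next lemma is the core of both guarantees. We call $(u,p)$ an *optimal pair* if $\|u\|=1$ and the profile $p$ solves (1) for the direction $u$. Optimal pairs form a compact set, since $p$ maximizes the continuous function $f_p|q^\top u|$ over the simplex.

**Lemma A.3.** *For each $T$, let $Q_T$ be the form of a Gaussian prior and let $(u_t,p_t)_{t\le T}$ be optimal pairs, which may depend on $T$. Suppose that*
$$\max_{t\le T}\big\{Q_T(u_t)+u_t^\top G_tu_t-\lambda(Q_T+G_t)\big\}=o(T).\tag{9}$$
*Then $\liminf_T\lambda(Q_T+G_T)/T\ge\kappa_d$. If $d\le3$ and $Q_T$ comes from one fixed nonsingular prior, then $G_T/T\to I/(4d)$.*

*Proof.* It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

*Step 1: a limiting path.* Write $Q_T(v)=\sum_i\gamma_{T,i}(v^\top z_{T,i})^2$, with orthonormal $z_{T,i}$, coefficients $\gamma_{T,i}\in(0,\infty]$, and the convention $\infty\cdot0=0$. Pass to a subsequence along which
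$$z_{T,i}\to z_i,\qquad \gamma_{T,i}/T\to\gamma_i\in[0,\infty].$$
Let $\bar Q(v)=\sum_i\gamma_i(v^\top z_i)^2$. If all $\gamma_i$ are infinite, then $\lambda(Q_T+G_T)/T\to\infty$ and we are done. Assume otherwise.

Since $\|a_t\|\le1$, we may also assume that $G_{\lceil sT\rceil}/T$ converges uniformly on $[0,1]$ to a Lipschitz path $M(s)$ with $M(0)=0$. Put $\bar\lambda(s)=\lambda(\bar Q+M(s))$, which is Lipschitz. Define the corresponding eigenspace
$$E(s)=\{v:\bar Q(v)+v^\top M(s)v=\bar\lambda(s)\|v\|^2\}.$$

Whenever $v_T\to v$, we have $\liminf Q_T(v_T)/T\ge\bar Q(v)$. Conversely, if $\bar Q(v)<\infty$, the vectors $v_T=\sum_i(v^\top z_i)z_{T,i}$ have the same norm as $v$ and satisfy $Q_T(v_T)/T\to\bar Q(v)$. It follows that $\lambda(Q_T+G_t)/T\to\bar\lambda(s)$ whenever $t/T\to s$. By (9), every limit point of the corresponding directions $u_t$ lies in $E(s)$.

*Step 2: its derivative.* Define the compact set
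$$\mathcal C(s)=\{a(p)a(p)^\top:(u,p)\text{ is optimal and }u\in E(s)\}.$$
Fix $s$ and $\varepsilon>0$. There is $\delta>0$ such that, for large $T$ and $|t/T-s|\le\delta$, the matrix $a_ta_t^\top$ is within $\varepsilon$ of $\mathcal C(s)$. Otherwise, a convergent subsequence of violating pairs would contradict Step 1.

Averaging over short time intervals shows that $M'(s)\in\operatorname{conv}\mathcal C(s)$ wherever the derivative exists. We may thus write
$$M'(s)=\mathbb E[aa^\top],\tag{10}$$
where $a=a(p)$ and the expectation is over a finite mixture of optimal pairs with $u\in E(s)$.

Fix $s\in(0,1)$ at which $M$ and $\bar\lambda$ are differentiable, and let $P$ be the orthogonal projection onto $E(s)$. For $v\in E(s)$, the function
$$s'\mapsto\bar Q(v)+v^\top M(s')v-\bar\lambda(s')\|v\|^2$$
is nonnegative and vanishes at $s$. Its derivative there is zero, so $PM'(s)P=\bar\lambda'(s)P$. Together with (10), this gives
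$$\mathbb E\|Pa\|^2\le d\,\bar\lambda'(s),\qquad \mathbb E(a^\top P\mathbf 1)^2\le d\,\bar\lambda'(s).\tag{11}$$

*Step 3: the growth rate.* Take a pair in the mixture, with the sign of $u$ chosen as in Proposition 3.1. Write $c=c(u)$, $f=f_p$ and $r=ef\ge1$. By (2),
$$\sum_j(u_j-c)_+=c,\qquad \sum_j(-u_j-rc)_+\le c(-u)\le rc.$$
The interval $[-rc,c]$ has half-length $\omega=(1+r)c/2$ and a midpoint $\zeta$ with $|\zeta|\le\omega$. Clipping the entries of $u$ to this interval moves $u$ by at most $2\omega$ in the $\ell_1$ norm. Therefore
$$\|u-\zeta\mathbf 1\|\le\omega(\sqrt d+2).$$
Since $u=Pu$,
$$a^\top u=(Pa)^\top(u-\zeta\mathbf 1)+\zeta\,a^\top P\mathbf 1\le\omega\big[(\sqrt d+2)\|Pa\|+|a^\top P\mathbf 1|\big].$$

On the other hand, $q^\top u=c$ gives
$$\frac{a^\top u}\omega=\frac2{1+ef}\sqrt{\frac f{1-f}}\ge\frac1{\sqrt{e-1}}.$$
To see the inequality, note that it is an equality at $f=1/e$. For $f\ge1/e$, twice the logarithmic derivative of the middle expression is
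$$\frac1{f(1-f)}-\frac{2e}{1+ef}\ge4-e>0.$$

Combining the two bounds, taking expectations and using (11), we obtain
$$\frac1{\sqrt{e-1}}\le(\sqrt d+3)\sqrt{d\,\bar\lambda'(s)}.$$
Thus $\bar\lambda'\ge\kappa_d$ almost everywhere. As $\bar\lambda(0)\ge0$, we conclude that $\bar\lambda(1)\ge\kappa_d$.

*Step 4: dimensions two and three.* For a fixed nonsingular prior, $\bar Q=0$. All entries of $M(s)$ are nonnegative. Let $b(s)$ be the largest off-diagonal entry, and suppose that $b=b(s)=M_{12}(s)>0$. We claim that no optimal pair with $u\in E(s)$ has both $p_1>0$ and $p_2>0$.

Suppose that one does, and orient $u$ so that $u_1,u_2>0$. The matrix $A=M(s)-\bar\lambda(s)I$ is positive semidefinite, so $A_{11}A_{22}\ge b^2$. Without loss of generality, $A_{11}\ge b$. The first row of $Au=0$ is then impossible if $d=2$. If $d=3$, it gives
$$-M_{13}u_3=A_{11}u_1+bu_2\ge b(u_1+u_2).$$
Since $0\le M_{13}\le b$, we get $u_3\le-(u_1+u_2)$. The single-skill query on skill $3$ thus has value at least $(u_1+u_2)/4$ in (1). The chosen query has $p_3=0$, and its value is
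$$(1-q_1)(1-q_2)(q_1u_1+q_2u_2)<\frac{u_1+u_2}4.$$
This contradicts optimality and proves the claim.

By (10), a largest positive off-diagonal entry has derivative zero. Hence $b'=0$ almost everywhere on $\{b>0\}$. Since $b(0)=0$, the path $M$ is diagonal.

The vectors $a$ are nonnegative, so every $a$ in the mixture (10) must now be some $\mathbf e_j/2$. This gives $\operatorname{tr}M(1)=1/4$. Such a pair has $u_j\ne0$, which forces $M_{jj}(s)=\bar\lambda(s)$. Thus $M_{jj}-\bar\lambda$ has nonpositive derivative almost everywhere on the set where it is positive. It starts at zero and so remains zero. Hence $M(1)=I/(4d)$. ∎

### A.5. Proof of the guarantee in Section 4.1

**Proof of Theorem 4.3.** Work on the event of Lemma A.2(b). For DURM, $u_t$ minimizes the form $Q+K_t(\hat\theta_t)$ on the unit sphere. Hence (9) holds with error $O(T/\sqrt{\log T})$, and Lemma A.3 gives
$$\lambda(Q+G_T)\ge(\kappa_d-o(1))T.$$
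The error is uniform over priors and paths in this event, since the lemma applies to any sequence of them.

For $U_1$, the matrix $4G_T$ is diagonal and its entries count the queries on each skill. Hoeffding's inequality gives $G_T\succeq(1/(4d)-o(1))TI$ with probability $1-O(T^{-2})$.

In both cases, Lemma A.2(b) yields a sequence $\eta_T\to0$ such that the event
$$\Omega=\big\{\lambda(Q+K_T(\theta))\ge(\kappa-\eta_T)T\ \text{ for all }\theta\in B\big\}$$
has probability $1-O(T^{-2})$. Since $\hat\theta_T\in B$ with probability $1-O(T^{-2})$, the eigenvalue claim follows.

For the risk we use the following consequence of the inequality of Brascamp & Lieb (1976). If a density proportional to $e^{-V}$ on a convex set has $\nabla^2V\succeq\gamma I$ with $\gamma>0$, then its covariance is at most $\gamma^{-1}I$.

Let $\tilde\theta$ be the mean of the posterior restricted to $B\cap\Theta$. The event $\Omega$ is determined by the data, so
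$$\mathbb E\big[\|\theta^*-\tilde\theta\|^2;\ \Omega,\ \theta^*\in B\big]\le\frac d{(\kappa-\eta_T)T}.$$
The remaining event has probability $O(T^{-2})$. Moreover, $\mathbb E\|\theta^*-\tilde\theta\|^4=O((\log T)^{-2})$, because $\tilde\theta\in B$ and the prior is in $\mathcal P_T$. By Cauchy–Schwarz, the remaining event contributes $o(1/T)$. Finally, $R_T\le\mathbb E\|\theta^*-\tilde\theta\|^2$. ∎

### A.6. Proofs for Section 4.2

**Proof of Proposition 4.4.** For a uniform $k$-subset $S$, let $\Gamma_k=\mathbb E[\mathbf 1_S\mathbf 1_S^\top]$. Its eigenvalues are
$$\frac{k(d-k)}{d(d-1)}\ \text{ on }\mathbf 1^\perp,\qquad \frac{k^2}d\ \text{ on }\operatorname{span}(\mathbf 1).\tag{12}$$
The first is positive and does not exceed the second.

*Consistency.* By Lemma A.1 and the Borel–Cantelli lemma, almost surely,
$$\max_{t\le T}\|\hat\theta_t\|=O(\sqrt{\log T}),\qquad \sum_{s<T}\Delta_s(\hat\theta_T)=O(\log T).$$
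Under $U_k$,
$$\log f(x_s,\theta)=\sum_{j\in S_s}\psi_{s,j}(\theta_j),\qquad \psi_{s,j}(z)=-\log\big(1+e^{\hat\theta_{s,j}-z}/k\big).$$
For arguments of size $O(\sqrt{\log T})$, both $f$ and $\psi_{s,j}'$ are at least $e^{-O(\sqrt{\log T})}=T^{-o(1)}$.

Set $v_j=\psi_{s,j}(\theta_j)-\psi_{s,j}(\theta_j^*)$. The squared Hellinger distance between $\mathrm{Bern}(f)$ and $\mathrm{Bern}(f^*)$ is at least
$$\tfrac12\big(\sqrt f-\sqrt{f^*}\big)^2\ge\tfrac18\min(f,f^*)\,(\log f-\log f^*)^2.$$
Averaging over $S_s$ gives, uniformly over $s<T$ and $\|\theta\|=O(\sqrt{\log T})$,
$$\Delta_s(\theta)\ge T^{-o(1)}\,v^\top\Gamma_kv\ge T^{-o(1)}\|\theta-\theta^*\|^2.$$
Taking $\theta=\hat\theta_T$ and summing over $s$ yields $\|\hat\theta_T-\theta^*\|^2\le T^{-1+o(1)}$.

*Rate.* The profile $\mathbf 1_S/k$ has $f_p=g_k$ and $q=\mathbf 1_S/(k+1)$. By the strong law of large numbers and Lemma A.2(a),
$$\frac{K_t(\hat\theta_t)}t\longrightarrow M_k:=\frac{g_k}{(1-g_k)(k+1)^2}\,\Gamma_k.$$
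For $k=1$, this limit is $I/(4d)$, which gives the claim for $U_1$ on every support $\Theta$. For a nonsingular prior, $\Lambda_t/t\to M_k$, and (12) gives (4).

*The rule is an approximate DURM.* The vector $u=\mathbf 1_S-(k/d)\mathbf 1$ lies in $\mathbf 1^\perp$, so it is an eigenvector for the smallest eigenvalue of $M_k$. This proves (3).

By Proposition 3.1, the candidate queries for $u$ and $-u$ have uniform profiles on $S$ and on its complement. Their values are, respectively,
$$\frac{k(d-k)}d\cdot\frac{g_k}{k+1}\qquad\text{and}\qquad\frac{k(d-k)}d\cdot\frac{g_{d-k}}{d-k+1}.$$
The sequence $g_k/(k+1)$ decreases and $k\le d-k$. Hence the query of $U_k$ solves (1). ∎

**Proof of Theorem 4.5.** On the consistency event, Lemma A.2(a) and (3) imply (9) almost surely, with $Q_T=Q$. Apply Lemma A.3, and use Lemma A.2(a) again to replace $G_T$ by $K_T(\hat\theta_T)$. This gives both claims. ∎

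**Proof of Corollary 4.6.** For $d\le3$, Theorem 4.5 gives $h_d\ge1/(4d)$, and $U_1$ attains this value.

For $d\ge4$, use $U_2$. Since $g_2=4/9$ and $\operatorname{tr}\Gamma_2=2$, we have $\operatorname{tr}M_2=8/45$. By the AM–GM inequality, its rate is at most $8/(45d)$.

For $k=\lfloor d/2\rfloor$ and $d\to\infty$, the three factors in (4) are asymptotic to $4/((e-1)d^2)$, $1/4$ and $1$. Hence $\limsup_dd^2h_d\le1/(e-1)$. Theorem 4.5 gives $h_d\ge\kappa_d$, and $d^2\kappa_d\to1/(e-1)$.

Each of these bounds holds separately for every nonsingular Gaussian prior. ∎
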